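# The DC Algorithm for Absolute Value Equations Can Need Exponentially Many Iterations under Every DC Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much the DC algorithm (DCA) for the equation $Ax-B|x|=b$ can gain from a better decomposition. For every even dimension $n$, we construct an equation with symmetric banded $A$, $B=3I$, bounded entries and a unique solution. From a specified starting point, DCA on its quadratic formulation needs $2^{n/2}$ iterations, even if the best decomposition is chosen anew at each iteration. Conversely, if $A$ is symmetric, $B$ is diagonal and the objective is bounded below, suitable changing decompositions reach a solution within $3^{n+1}+n$ iterations. In this class, the standard decomposition is worst-case optimal for reducing the residual, up to a constant factor, among fixed differentiable decompositions. For the residual norm as objective, with $n\ge2$ and unique solvability for every right-hand side, the worst-case count under the best changing decompositions is exactly $2^n$.

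**Keywords:** *absolute value equations; DC programming; DC decomposition; iteration complexity; lower bounds.*

**Mathematics Subject Classification (2010):** 90C26, 90C33, 90C60, 65K05.

## 1 Introduction

This work concerns the absolute value equation (AVE)
$$F(x):=Ax-B|x|-b=0, \tag{1}$$
with data $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the modulus being taken entry by entry. Such systems are equivalent to linear complementarity problems; see the survey [9].

Anane, Kebaili and Achache [3] treat (1) by applying DCA [13] to
$$q(x)=\tfrac12\langle Ax-B|x|,x\rangle-\langle b,x\rangle. \tag{2}$$
They write $q=g-h$ with
$$g(x)=\tfrac12\langle Ax+\rho x,x\rangle,\qquad h(x)=\tfrac12\langle B|x|+\rho x,x\rangle+\langle b,x\rangle,$$
and obtain the iteration
$$(A+\rho I)x^{k+1}=\rho x^k+B|x^k|+b. \tag{3}$$
They close by proposing a search for other decompositions of $q$. The choice of decomposition is known to influence the performance of DCA [2].

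Here we bound what such a search can achieve. The decompositions may depend on all the data, on the starting point and even on the solution.

- We give an explicit AVE and starting point for which the least possible number of iterations is exactly $2^{n/2}$. Halving the error in the maximum norm already takes at least $2^{n/2-1}$ iterations. The decompositions may be nonsmooth and may change at each iteration (Theorem 4.1).
- For symmetric $A$, diagonal $B$ and $q$ bounded below, suitable changing decompositions always finish within $3^{n+1}+n$ iterations. So the optimal worst-case count in this class is $2^{\Theta(n)}$ (Theorem 4.2).
- In the same class, no fixed differentiable decomposition improves the worst-case residual bound of (3) by more than a constant factor, already for $n=2$ (Theorem 4.3).
- If $q$ is replaced by $\|F\|$, the optimal worst-case count is exactly $2^n$ for $n\ge2$, over systems that are uniquely solvable for every $b$ (Theorem 4.4).

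Sharp rates for DCA were obtained by Abbaszadehpeivasti, de Klerk and Zamani [1], and with a simpler proof by Gratton and Toint [7]. In their slow examples the decomposition is part of the instance, and the objective in [7] is even convex. Hardness results for stationary points of quadratic programs ([6]; see also [5]) concern computing time, which we do not charge for. An exponential bound for all pivot rules of the active-set method is proved in [4] for quadratic maximization over a polytope.

The closest earlier work is that of Jarre [10]. He proved that polygonal descent paths for Nesterov's quartic Chebyshev–Rosenbrock function need exponentially many segments. Nonsmooth variants of that function are studied in [8]. We borrow the idea of a repeatedly folded valley from these papers. To realize it in the form (2), with a single stationary point, we use the implicit Lagrangian of Mangasarian and Solodov [11].

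We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_j$ for the unit vectors and $e$ for their sum. We put $t_\pm=\max(\pm t,0)$. For a sign vector $\sigma$, let $D_\sigma=\mathrm{Diag}(\sigma)$. If $\sigma\in\{\pm1\}^n$, then $O_\sigma=\{x:D_\sigma x\ge0\}$ is the corresponding closed orthant.

Section 2 discusses the quadratic formulation and a planar building block. Section 3 describes what one iteration of DCA can do. The examples and the bounds are in Section 4, and Section 5 concludes.

## 2 The Quadratic Formulation

We say that (1) is of *gradient type* if $A$ is symmetric and $B$ is diagonal. Then $q$ is continuously differentiable and $\nabla q=F$. This identity, on which the method of [3] rests, holds only for such data. Indeed, it requires $A-BD_\sigma$ to be symmetric for every $\sigma\in\{\pm1\}^n$.

Our building block is the function
$$\varphi(s,t)=\tfrac12\left(5s^2+8st+5t^2-3s|s|-3t|t|\right).$$
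Up to a factor and a linear change of variables, it is the implicit Lagrangian of [11]. Its gradient is
$$\nabla\varphi(s,t)=\left(5s+4t-3|s|,\ 4s+5t-3|t|\right). \tag{4}$$
We also use the coordinates
$$u=s-t,\qquad v=3(s+t).$$

**Lemma 2.1** *The following statements hold.*

1. *$\varphi\ge\frac16(v-|u|)^2$.*
2. *If $v=|u|$, then $\varphi=0$ and $\nabla\varphi=0$. In this case $(s,t)$ is a nonnegative multiple of $(2,-1)$ if $u\ge0$, and of $(-1,2)$ if $u\le0$.*
3. *If $\partial_s\varphi+\partial_t\varphi=0$, then $v=|u|$.*

**Proof.** By symmetry, let $s\ge t$. Then $v-|u|=2(s+2t)$ and
$$\varphi=\begin{cases}(s+2t)^2,& s\ge0\ge t,\\ (s+2t)^2+3s^2,&0\ge s\ge t,\\ \frac23(s+2t)^2+\frac13(s-t)(s+5t),& s\ge t\ge0.\end{cases}$$
This proves the first statement. If $v=|u|$, then $s=-2t\ge0$. So $\varphi$ takes its minimum value $0$, and its gradient vanishes.

By (4), the third hypothesis reads $3(s+t)=|s|+|t|$. This excludes $st>0$. Hence $|s|+|t|=|u|$, that is, $v=|u|$. ∎

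## 3 The Steps of DCA

Let $f:\mathbb R^n\to\mathbb R$. We call $x\to x'$ a *DC step for $f$* if there are convex functions $g,h:\mathbb R^n\to\mathbb R$ and a vector $y$ with
$$f=g-h,\qquad y\in\partial h(x)\cap\partial g(x').$$
This is one iteration of the generic scheme in [3, Section 3.1]. In a sequence of DC steps, each step may use its own pair $(g,h)$.

The first lemma is the usual majorization argument.

**Lemma 3.1** *If $x\to x'$ is a DC step for $f$, then $f\le f(x)$ on the segment $[x,x']$.*

**Proof.** The convex function $\hat f(z)=g(z)-h(x)-\langle y,z-x\rangle$ satisfies $\hat f\ge f$ and $\hat f(x)=f(x)$. It is minimized at $x'$. Hence $f\le\hat f\le f(x)$ on the segment. ∎

The second lemma supplies DC steps inside an orthant.

**Lemma 3.2** *Let (1) be of gradient type, let $x,x'\in O_\sigma$ and put $d=x'-x$. Suppose that $\langle F(x),d\rangle<0$, and that either $\langle F(x'),d\rangle<0$ or $F(x')=0$. Then $x\to x'$ is a DC step for $q$, with $h$ differentiable and $g$ strongly convex.*

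**Proof.** Put $Q=A-BD_\sigma$. For all $z$,
$$q(z)=\tfrac12z^TQz-b^Tz+\sum_i\sigma_iB_{ii}(\sigma_iz_i)_-^2 .$$
For $\kappa>0$, define
$$H=-\frac{F(x')F(x')^T}{\langle F(x'),d\rangle}+\kappa\Big(I-\frac{dd^T}{\|d\|^2}\Big),$$
omitting the first term if $F(x')=0$. Then $H$ is positive semi-definite and $Hd=-F(x')$.

Since $Qd=F(x')-F(x)$, we have $d^T(Q+H)d=-\langle F(x),d\rangle>0$. Taking the Schur complement with respect to the direction $d$ shows that $Q+H$ is positive definite for large $\kappa$. For such $\kappa$, let
$$h(z)=\tfrac12z^THz+\sum_i|B_{ii}|(\sigma_iz_i)_-^2,\qquad g=q+h .$$
Then $h$ is convex and differentiable, and $g$ is strongly convex. Finally,
$$\nabla g(x')=F(x')+Hx'=Hx=\nabla h(x).\qquad ∎$$

**Remark 3.1** If $x^*$ solves an AVE of gradient type and $b^Tx^*>0$, Lemma 3.2 shows that $0\to x^*$ is a DC step. Its decomposition is built from $x^*$. So a lower bound covering all decompositions has to specify the starting point.

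## 4 Limits of DC Decompositions

### 4.1 An exponential lower bound

**Problem 1.** Let $n=2m$ and $\eta>0$. Put
$$\ell_0=e_1-e_2,\qquad \ell_i=e_{2i+1}-e_{2i+2}-9(e_{2i-1}+e_{2i}),\quad 1\le i<m.$$
Let $A_0$ be block diagonal with $m$ blocks $\begin{bmatrix}5&4\\4&5\end{bmatrix}$, and set
$$A=A_0+\eta\,\ell_0\ell_0^T+\sum_{i=1}^{m-1}\ell_i\ell_i^T,\qquad B=3I,\qquad b=3\eta\,\ell_0-6\sum_{i=1}^{m-1}\ell_i .$$
Define
$$x^*=[2,-1,2,-1,\dots,2,-1]^T,\qquad x^0=[-1,2,2,-1,\dots,2,-1]^T .$$

The matrix $A$ is symmetric positive definite, and $A_{jk}=0$ for $|j-k|>3$. For $\eta=1/252$, all entries of $A$ and $b$ are multiples of $1/252$ of modulus below $100$. Division by $3$ gives an equation with $B=I$. The starting point $x^0$ is $x^*$ with its first two entries exchanged.

**Theorem 4.1** *Consider Problem 1 with $\eta=1/252$. Its only solution is $x^*$, which minimizes $q$. For every sequence of DC steps $x^0\to x^1\to\cdots$ for $q$, the following hold.*

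1. *If $k<2^{m-1}$, then*
$$\|x^k-x^*\|_\infty>\tfrac12\|x^0-x^*\|_\infty,\qquad q(x^k)-q(x^*)>\tfrac14\big(q(x^0)-q(x^*)\big).$$
2. *If $k<2^m$, then $x^k\ne x^*$.*

*Some sequence of DC steps reaches $x^*$ in exactly $2^m$ steps.*

**Proof.** Write $p_i=(x_{2i-1},x_{2i})$, and let $u_i,v_i$ be the coordinates of $p_i$ introduced in Section 2. Define one more affine function, $u_{m+1}=3v_m-6$, and put
$$w_i=u_{i+1}-3v_i+6,\qquad 1\le i\le m .$$
Thus $w_i=\ell_i^Tx+6$ for $i<m$, and $w_m=0$. Up to an additive constant, $q$ equals
$$E(x)=\sum_{i=1}^m\Big(\varphi(p_i)+\tfrac12w_i^2\Big)+\tfrac\eta2(u_1-3)^2 . \tag{5}$$
We have $E\ge0$ and $E(x^*)=0$, so $E=q-q(x^*)$. Also $E(x^0)=18\eta=1/14$.

*Step 1: uniqueness.* Put $w_0=\eta(u_1-3)$. The $i$-th block of the equation $\nabla E=0$ is
$$\nabla\varphi(p_i)+w_{i-1}(1,-1)-9w_i(1,1)=0 .$$
Suppose that $w_i=0$. Adding the two components and using Lemma 2.1 gives $v_i=|u_i|$ and $\nabla\varphi(p_i)=0$. Hence $w_{i-1}=0$.

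Starting from $w_m=0$, we obtain $u_1=3$ and $u_{i+1}=T(u_i)$, where
$$T(u)=3|u|-6 .$$
Therefore $u_i=v_i=3$ for all $i\le m$, which means $x=x^*$.

*Step 2: the sublevel set.* Let $E(x)\le1/14$. Since $u_{i+1}-T(u_i)=w_i+3(v_i-|u_i|)$, the Cauchy–Schwarz inequality and Lemma 2.1 give
$$\big(u_{i+1}-T(u_i)\big)^2\le(2+54)\Big(\tfrac12w_i^2+\tfrac16(v_i-|u_i|)^2\Big)\le56E(x)\le4 .$$
Consequently, for $1\le i\le m$,
$$u_i=0\ \Rightarrow\ u_{i+1}\le-4,\qquad\quad |u_i|\ge4\ \Rightarrow\ u_{i+1}\ge4 . \tag{6}$$

*Step 3: oscillation.* Take a continuous path in $\{E\le1/14\}$ that starts at $x^0$ or $x^*$ and ends at a point with $u_1=0$. We claim the following for $2\le i\le m+1$. There are $2^{i-2}+1$ successive points of the path, including both endpoints, at which $u_i$ alternates in sign. At all of them but the first, $|u_i|\ge4$.

At the start, $u_2=\dots=u_{m+1}=3$. At the end, $u_2\le-4$ by (6). This proves the claim for $i=2$.

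Assume the claim for some $i\le m$. At the selected points, $u_{i+1}$ is positive, and by (6) it is at least $4$ except at the first. Between two consecutive selected points, $u_i$ has a zero, and there $u_{i+1}\le-4$. Inserting these $2^{i-2}$ zeros proves the claim for $i+1$.

In particular, $u_{m+1}$ changes sign at least $2^{m-1}$ times along the path.

*Step 4: counting iterations.* By Lemma 3.1, the polygon with vertices $x^0,\dots,x^k$ lies in $\{E\le1/14\}$. The affine function $u_{m+1}$ is monotone on each of its segments, so it changes sign at most $k$ times.

We have $u_1(x^0)=-3$. If $k<2^{m-1}$, Step 3 therefore forces $u_1(x^k)<0$. It follows that $E(x^k)>9\eta/2=E(x^0)/4$. Also $\|x^k-x^*\|_\infty>3/2$, whereas $\|x^0-x^*\|_\infty=3$. This proves the first statement.

If $x^k=x^*$, cut the polygon at a point with $u_1=0$. Apply Step 3 to the first part and to the reversed second part. This yields $2^m$ sign changes, so $k\ge2^m$.

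*Step 5: the bound is attained.* For $\theta\in[-3,3]$, let $c(\theta)$ be the point with $u_i=T^{i-1}(\theta)$ and $v_i=|u_i|$ for $1\le i\le m$. Then
$$c(-3)=x^0,\qquad c(3)=x^*,\qquad E(c(\theta))=\tfrac\eta2(\theta-3)^2 .$$
The iterate $T^{i-1}$ has at most $2^{i-1}$ zeros. These zeros, for $1\le i\le m$, divide $[-3,3]$ into at most $2^m$ intervals. On each interval $c$ is affine and, by Lemma 2.1, stays in one closed orthant.

The derivative of $E(c(\theta))$ is negative for $\theta<3$, and $F(c(3))=0$. By Lemma 3.2, each of these pieces is a DC step. ∎

**Remark 4.1** The lower bound uses only that the polygon of iterates stays in $\{q\le q(x^0)\}$. It therefore also covers proximal terms and inexact subproblem solutions that do not increase the convex majorant. It does not cover extrapolation steps that cross points outside this set.

### 4.2 An exponential upper bound

We next realize an active-set strategy by DC steps.

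**Theorem 4.2** *Let (1) be of gradient type and let $q$ be bounded below. From every $x^0$, some sequence of at most $3^{n+1}+n$ DC steps for $q$ ends at an exact solution.*

**Proof.** Suppose that the current point $x$ is not a solution. Let $\sigma\in\{-1,0,1\}^n$ be its sign vector, $J$ its support and $C=\{z:\mathrm{sign}(z)=\sigma\}$. On the closure $\overline C$, the function $q$ agrees with a quadratic function $q_\sigma$ on $\mathbb R^J$. Its Hessian is $Q=(A-BD_\sigma)_{JJ}$, and its gradient on $\overline C$ is $F_J$. We show that one of the following moves is available.

- **(a)** One DC step leads to a point with smaller support.
- **(b)** There is $\bar x\in\overline C$ with $F_J(\bar x)=0$ and $q(\bar x)\le q(x)$. Moreover, at most two DC steps lead either to a solution, or to a point $x'$ with $q(x')<q(\bar x)$ and at most $|J|+1$ nonzero entries.

Put $\gamma=F_J(x)$. First suppose that some $d\in\mathbb R^J$ satisfies $\gamma^Td<0$ and $d^TQd\le0$. The ray $x+\tau d$, $\tau\ge0$, must leave $C$, because $q$ is bounded below. The slope of $q$ is negative up to and including the first point outside $C$. Lemma 3.2 gives move (a).

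Next suppose that $\gamma\ne0$ and that no such $d$ exists. Then $d^TQd>0$ whenever $\gamma^Td\ne0$. Hence $Q$ is positive semi-definite and $\gamma$ is orthogonal to its kernel. Choose $d$ with $Qd=-\gamma$. Then $\gamma^Td<0$, and the slope of $q_\sigma$ at $x+\tau d$ is $(1-\tau)\gamma^Td$. If the ray leaves $C$ at some $\tau<1$, we again have move (a). Otherwise, put $\bar x=x+d$.

In the remaining case $\gamma=0$, which includes $J=\emptyset$, put $d=0$ and $\bar x=x$.

Whenever $\bar x$ has been defined, it has the properties required in (b). If $F(\bar x)=0$, then $d\ne0$, and $x\to\bar x$ is a DC step by Lemma 3.2. Otherwise, choose $i\notin J$ with $F_i(\bar x)\ne0$, and put $x'=\bar x-\xi F_i(\bar x)e_i$. For small $\xi>0$,
$$q(x')<q(\bar x),\qquad \langle F(\bar x),x'-\bar x\rangle<0,\qquad\langle F(x'),x'-\bar x\rangle<0 .$$
The points $x,\bar x,x'$ lie in a common closed orthant. If $d=0$, then $x\to x'$ is a DC step. If $d\ne0$, take $\tau<1$ close to $1$. By continuity, Lemma 3.2 applies to both steps of $x\to x+\tau d\to x'$. This gives move (b).

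All stationary points of the quadratic function $q_\sigma$ have the same value. After a move (b) that does not end at a solution, $q$ stays strictly below this value. So (b) occurs at most once for each $\sigma$, hence at most $3^n$ times.

Counting nonzero entries shows that (a) occurs at most $n+3^n$ times. The process therefore reaches a solution after at most $2\cdot3^n+(n+3^n)$ steps. ∎

For odd $n$, append to Problem 1 the equation $4x_n-3|x_n|=0$, with $x_n^0=0$. This adds a nonnegative term to (5) and preserves the lower bound. Thus, in the class of Theorem 4.2, the worst-case count under the best decompositions lies between $2^{\lfloor n/2\rfloor}$ and $3^{n+1}+n$.

### 4.3 A fixed decomposition

Usually DCA keeps one decomposition throughout. If that decomposition is differentiable, no bound in terms of $n$ alone exists. Put
$$L=\max(\|A\|,\|B\|),\qquad \Delta=q(x^0)-\inf q .$$
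The first part of the next theorem is the standard descent estimate (compare [1, 7]). The second shows that no other differentiable decomposition improves its order.

**Theorem 4.3**

1. *Let (1) be of gradient type, with $L>0$ and $\Delta<\infty$, and let $\epsilon>0$. Iteration (3) with $\rho=2L$ gives $\|F(x^k)\|\le\epsilon$ for some $k\le6L\Delta/\epsilon^2$.*
2. *Consider Problem 1 with $n=2$ and $0<\eta\le1/108$, and let $\epsilon=\eta$. Run DCA from $x^0$ with any fixed decomposition $q=g-h$ in which $h$ is differentiable. If $\|F(x^N)\|\le\epsilon$, then*
$$N\ge\frac1{1700\,\eta}\ge3\cdot10^{-6}\,\frac{L\Delta}{\epsilon^2}.$$

**Proof.** For (3), the majorant in Lemma 3.1 is quadratic with Hessian $A+2LI$. Hence
$$q(x^k)-q(x^{k+1})\ge\tfrac12F(x^k)^T(A+2LI)^{-1}F(x^k)\ge\frac{\|F(x^k)\|^2}{6L}.$$
Summation proves the first part.

In the second part, $x=(s,t)$, $x^0=(-1,2)$, $x^*=(2,-1)$, $L=9$ and $\Delta=18\eta$. The function (5) is $E=\varphi+\frac\eta2(u-3)^2$. All iterates lie in $\Omega=\{E\le18\eta\}$, where $|u-3|\le6$.

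*Step 1: pointwise estimates.* Put $\alpha=6s_+-12t_-$ and $\beta=6t_+-12s_-$. By (4),
$$\langle F(x),x^0\rangle=\alpha-3\eta(u-3),\qquad \langle F(x),x^*\rangle=\beta+3\eta(u-3). \tag{7}$$
On $\Omega$, the terms containing $\eta$ have modulus at most $18\eta$. Note that $\alpha>0$ implies $\beta\ge0$, and $\beta>0$ implies $\alpha\ge0$. Inspection of the four quadrants gives $\alpha^2\le36\varphi$.

Let $u<2$. If $\beta\le0$, then $\langle F(x),x^*\rangle<-3\eta$. If $\beta>0$, then $\langle F(x),x^0\rangle>3\eta$. In both cases $\|F(x)\|>3\eta/\sqrt5>\eta$. Therefore $u(x^N)\ge2$ and $N\ge1$.

By homogeneity of $\varphi$, we have $\langle F(x),x\rangle=2\varphi+\eta u(u-3)$. On $\Omega$, this gives
$$-3\eta\le\langle F(x),x\rangle\le54\eta,\qquad \langle F(x),x\rangle\ge E(x)-E(0). \tag{8}$$

Every point has the representation
$$x=\lambda x^0+\mu x^*,\qquad \lambda=\frac{s+2t}3=\frac{v-u}6,\qquad \mu=\lambda+\frac u3 . \tag{9}$$
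If $\alpha>0$, then $s+2t>0$ and $s=2\mu-\lambda>0$. Thus $0<\lambda<2\mu$ in this case.

Finally, $E(x)<E(0)$ implies $\beta\ge-9\eta$. This is clear if $s\ge0$, so let $s<0$. The inequality $E(x)<E(0)$ gives $0\le\varphi<3\eta u$. Hence $t<s<0$ and $4t^2\le\varphi<3\eta|t|$. It follows that $\beta=-12|s|>-9\eta$.

*Step 2: consequences of a fixed $h$.* Put $F^j=F(x^j)$ and
$$\delta(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle\ge0 .$$
The DCA relation $\nabla g(x^j)=\nabla h(x^{j-1})$ reads $F^j=\nabla h(x^{j-1})-\nabla h(x^j)$. Hence, for all $z$,
$$\delta(z,x^j)-\delta(z,x^{j-1})=\langle F^j,z-x^j\rangle-\delta(x^j,x^{j-1}). \tag{10}$$
Since $x^j$ minimizes the convex function $E+\delta(\cdot,x^{j-1})$, we also have
$$\sum_{j=1}^N\delta(x^j,x^{j-1})\le\sum_{j=1}^N\big(E(x^{j-1})-E(x^j)\big)\le18\eta . \tag{11}$$

Let $k\in\{0,\dots,N\}$ be the largest index such that $\alpha(x^j)\le0$ for $1\le j\le k$. Summing (10) with $z=x^0$ and using (7) and (8), we get
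$$\delta(x^0,x^k)\le21\eta N. \tag{12}$$

*Step 3: the later iterates.* We claim that
$$\sum_{j=k+1}^N\langle F^j,x^*\rangle\ge-36\eta N. \tag{13}$$
If $\alpha(x^j)>0$ or $E(x^j)<E(0)$, the $j$-th term is at least $-27\eta$ by Step 1.

Split the other indices into maximal runs $i+1,\dots,l$ of consecutive integers. By the choice of $k$, the index $k+1$ belongs to no run, so $i\ge k+1$. Moreover, $E(x^i)\ge E(x^{i+1})\ge E(0)$. Maximality of the run then gives $\alpha(x^i)>0$. Thus $x^i=\lambda x^0+\mu x^*$ with $0<\lambda<2\mu$.

Sum (10) over the run with $z=x^i$, and use (8). This gives
$$\sum_{j=i+1}^l\langle F^j,\lambda x^0+\mu x^*\rangle\ge\sum_{j=i+1}^l\langle F^j,x^j\rangle\ge0 .$$
On the run, $\langle F^j,x^0\rangle\le18\eta$ by (7). Hence the run contributes at least $-36\eta(l-i)$ to the sum in (13). This proves the claim.

Now let $\lambda,\mu$ be the coefficients (9) of $x^N$. Since $2\le u(x^N)\le9$, Lemma 2.1 gives $|\lambda|\le\sqrt{3\eta}\le1/6$, and then $0<\mu<4$. By (7) and $\alpha^2\le36\varphi$,
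$$|\lambda\langle F^j,x^0\rangle|\le\sqrt{3\eta}\cdot6\sqrt{18\eta}+3\eta\le48\eta .$$
Sum (10) over $k<j\le N$ with $z=x^N$. By (8), (11) and (13),
$$\delta(x^N,x^k)\le18\eta+(54+48+4\cdot36)\eta N=18\eta+246\eta N. \tag{14}$$

*Step 4: conclusion.* We have $v(x^0)=3$ and $v(x^N)=u(x^N)+6\lambda\ge1$. So the segment $[x^0,x^N]$ contains a point $z$ with $u=0$ and $v\ge1$. By Lemma 2.1, $E(z)\ge1/6$.

The function $E+\delta(\cdot,x^k)$ is convex and majorizes $E$. Bounding it at the ends of the segment by (12) and (14), we obtain
$$\tfrac16\le36\eta+246\eta N\le282\eta N .$$
Hence $N\ge1/(1692\eta)$. Since $L\Delta/\epsilon^2=162/\eta$, the theorem follows. ∎

**Remark 4.2** Step 5 in the proof of Theorem 4.1 is valid for every $\eta>0$. So two different differentiable decompositions solve this $2\times2$ equation in two iterations, while any single one needs at least $1/(1700\eta)$.

### 4.4 General matrices

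For data that are not of gradient type, a natural replacement for $q$ is $r(x)=\|F(x)\|$. For this objective we can determine the worst case exactly. The example below modifies Nesterov's nonsmooth chain [8]. Paths through exponentially many orthants also underlie Murty's bound for complementary pivoting [12].

**Problem 2.** For $n\ge2$ and $K\ge1$, let $x^0=[-1,1,\dots,1]^T$ and
$$\begin{aligned}F_1(x)&=x_1-1,\\ F_i(x)&=K(x_i-2|x_{i-1}|+1),\qquad 1<i<n,\\ F_n(x)&=K(2x_n-|x_n|-2|x_{n-1}|+1).\end{aligned}$$
Forward substitution shows that $F$ is bijective. Its zero is $e$.

**Theorem 4.4** *Let $n\ge2$ and let (1) be uniquely solvable for every right-hand side. From every starting point, some sequence of at most $2^n$ DC steps for $r$ reaches the solution. For Problem 2 with $K$ sufficiently large in terms of $n$, no shorter sequence from $x^0$ does so.*

**Proof.** Fix $\sigma\in\{\pm1\}^n$ and $M>\|A\|+2\|B\|$. The function
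$$G(x,w)=\|(A-BD_\sigma)x-b-2Bw\|+Me^Tw$$
is convex and nondecreasing in each $w_i$. Therefore
$$g(x)=G\big(x,(D_\sigma x)_-\big),\qquad h(x)=Me^T(D_\sigma x)_-$$
are convex. Since $|x|=D_\sigma x+2(D_\sigma x)_-$, we have $r=g-h$.

The function $r$ attains its minimum over $O_\sigma$ at some $x'$, because $F(O_\sigma)$ is a closed polyhedron. As $M$ exceeds the Lipschitz constant of $r$, projection onto $O_\sigma$ does not increase $g$. Hence $0\in\partial g(x')$. Also $0\in\partial h(x)$ for every $x\in O_\sigma$. Thus one DC step leads from any point of $O_\sigma$ to $x'$.

The map $F$ is continuous and injective, hence open by invariance of domain. So a point $x$ with $F(x)\ne0$ is not a local minimizer of $r$. Some closed orthant containing $x$ therefore contains a point with smaller $r$, and we move to a minimizer over that orthant. No orthant is used twice, which proves the upper bound.

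For the lower bound, let $\Gamma=\{F_2=\dots=F_n=0\}$ in Problem 2. This set does not depend on $K$ and is a graph over $\theta=x_1$. On it,
$$2x_n-|x_n|=S^{n-1}(\theta),\qquad S(\theta)=2|\theta|-1 .$$
On $[-1,1]$, the iterate $S^{n-1}$ has $2^{n-1}$ affine pieces with slopes of alternating signs, and each piece maps onto $[-1,1]$. At the zero inside each piece, the slope of $x_n(\theta)$ changes by a factor of $3$. Thus $x_n(\theta)$ has exactly $2^n$ maximal affine pieces on $[-1,1]$. Every polygon in $\Gamma$ from $x^0$ to $e$ therefore has at least $2^n$ segments.

Suppose that fewer than $2^n$ DC steps suffice for arbitrarily large $K$. Since $r(x^0)=2$, Lemma 3.1 places the corresponding polygons in the sets
$$\{x:\ |x_1-1|\le2,\quad |F_i(x)/K|\le2/K\ \text{ for } i\ge2\}.$$
These sets are uniformly bounded. Along a subsequence, the number of vertices is constant and the vertices converge. The limit is a polygon in $\Gamma$ from $x^0$ to $e$ with fewer than $2^n$ segments, a contradiction. ∎

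## 5 Concluding Remarks

Changing the DC decomposition of (2) cannot give a method that solves the AVE in polynomially many iterations from every starting point. This fails even for banded symmetric equations with bounded entries and one solution. Among fixed differentiable decompositions, the one in [3] already has the optimal worst-case order for reducing the residual.

Two questions remain open. For equations of gradient type, our bounds place the base of the optimal exponential growth between $\sqrt2$ and $3$, and we do not determine it. We also do not determine the best dependence on the residual tolerance when the decomposition may change at each iteration.
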